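# The Separation Depth of Wasserstein Weisfeiler–Lehman Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein Weisfeiler–Lehman kernel compares attributed graphs by optimal transport between node embeddings, which it obtains by repeated averaging over neighbourhoods. We ask how many iterations are needed before the transport plan between a graph and its relabelled copy recovers the relabelling. For Erdős–Rényi graphs with $n$ nodes, mean degree $d>1$, and random discrete attributes of dimension $m$, we prove a sharp threshold at
$$\Big(\frac{c_*\log n\,\log\log n}{m\log d}\Big)^{1/3}$$
iterations. The constant $c_*=3.29\ldots$ is given by a series that counts eigenvalues of weighted trees. If averages are replaced by sums, the depth required is $(\log n)^{1/2+o(1)}$. Averaging therefore separates nodes polynomially faster than summation, because it stores information in the prime factors of the degrees.

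## 1 Introduction

Weisfeiler–Lehman (WL) refinement underlies many graph kernels and graph neural networks. On random graphs it is well understood: it distinguishes all nodes of almost every graph [2], and it is the main step in the canonical labelling of random graphs of constant mean degree [1, 13]. To handle vector-valued attributes, Togninalli et al. [11] replaced its hashing step by an average and compared the resulting embeddings in the Wasserstein distance. They note that this scheme is not an isomorphism test, and they try their method on Erdős–Rényi graphs and relabelled, perturbed copies. This suggests two questions: (1) at what depth does averaging tell the nodes of such a graph apart, and (2) would summing do better?

Earlier work on point (1) concerns sums on dense graphs. Verbitsky and Zhukovskii [12] showed that the numbers of walks of lengths 1, 2, and 3 distinguish all nodes of $G(n,1/2)$ with high probability, and that lengths 1 and 2 do not. We know of no depth threshold for linear propagation at constant mean degree. Littlewood–Offord arguments like those in [1, 12] give an upper bound of $O(\sqrt{\log n})$, as we show below. On point (2), sums are more expressive than means when combined with nonlinear maps [14], and linear schemes of both kinds lose information [3, 8].

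In this paper, we answer both questions. Our contributions are as follows:

- We determine the information carried by a depth-$H$ embedding on a Poisson Galton–Watson tree. It has order $H^3/\log H$, and we find the leading constant.
- We deduce the sharp depth at which optimal transport recovers a relabelling on almost all of the 2-core of a sparse random graph.
- We prove that summation needs polynomially more iterations than averaging.

## 2 Background: WL features and sparse random graphs

This section fixes the notation and collects the standard results that we use.

### 2.1 Continuous WL features

Let $G$ be an unweighted graph with attributes $a(v)\in\mathbb R^m$. Set $P(u,v)=1/\deg(u)$ for adjacent $u,v$, and $P(v,v)=1$ for isolated $v$. All other entries of $P$ are zero.

**Definition 1** (WL features [11]). Let $a^0=a$ and $a^{h+1}=\frac12(a^h+Pa^h)$. The embedding of node $v$ at depth $H$ is $X_H(v)=(a^0(v),\dots,a^H(v))$.

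The vector $X_H(v)$ and the *trajectory* $((P^ha)(v))_{0\le h\le H}$ determine each other by a triangular linear map.

The graph Wasserstein distance is the $L^1$-Wasserstein distance, with Euclidean ground distance, between the uniform distributions on the node embeddings of two graphs. For a graph and its relabelled copy this distance is zero. A transport plan is then optimal exactly when it only joins nodes with equal embeddings.

### 2.2 Random attributed graphs

Fix $d>1$ and a distribution $\nu$ on $\mathbb Q^m$ whose support is finite and lies in no affine hyperplane. Attributes are drawn independently from $\nu$. This covers one-hot encodings of $m+1$ labels, after one coordinate is dropped; such encodings serve as continuous attributes in [11]. By rescaling, we assume that attributes are integer vectors.

Let $T$ be the Galton–Watson tree with root $o$ and Poisson$(d)$ offspring. We use the prime number theorem and three probabilistic facts.

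- **Local coupling** [6]. A ball of radius $o(\log n)$ around a fixed node of $G(n,d/n)$ can be coupled to equal the corresponding ball of $T$ with probability $1-o(1)$.
- **Kesten–Stigum theorem** [6]. If $Z_t$ counts the nodes of $T$ at depth $t$, then $\inf_t Z_t/d^t>0$ almost surely on the event that $T$ is infinite.
- **Littlewood–Offord inequality**, in the Kolmogorov–Rogozin form [4]. A linear combination of $N$ independent copies of a fixed nonconstant random variable, with nonzero coefficients, takes any given value with probability $O(N^{-1/2})$.

The *2-core* of a graph is its largest subgraph of minimum degree at least 2. Logarithms are natural, and $x_+=\max(x,0)$.

## 3 Information in a node embedding

We first define the constant in our results.

**Definition 2** (Tree weight). A *weighted tree* $C$ is a finite tree with positive integer node weights $\omega$. Its weight is $\sum_v\omega(v)$. Its matrix $B_C$ has entries $1/\omega(u)$ at adjacent pairs $(u,v)$, and zeros elsewhere. For a number $\theta$, let $k(\theta)$ be the least weight of a tree $C$ such that $\theta$ is an eigenvalue of $B_C$, with $k(\theta)=\infty$ if there is none.

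This is a weighted version of the tree complexity of Salez [10]. Note that $k(0)=1$ and that Galois conjugates have the same value of $k$. For $u\ge1$, define
$$\psi(u)=2u-1+\sum_{\theta\ne0}(u-k(\theta))_+,$$
and put
$$S=\int_1^\infty\frac{du}{\psi(u)^2}=\sum_{j\ge1}\frac1{\psi(j)\psi(j+1)},\qquad c_*=\frac2{1-S}.$$

Listing the trees of weight at most 4 gives the following values.

| $k(\theta)$ | values of $\theta^2$ |
|---|---|
| 2 | $1$ |
| 3 | $2,\ 1/2$ |
| 4 | $3,\ (3\pm\sqrt5)/2,\ 3/2,\ 1/3,\ 1/4$ |

Hence $\psi(1),\dots,\psi(5)$ are $1,3,7,15,35$, and $\psi'\ge20$ beyond 5. It follows that $0<S-206/525\le1/700$, so $3.291<c_*<3.300$.

**Theorem 1.** *Fix $\eta>0$ and let*
$$I_H=\frac{m\log d}{3c_*}\cdot\frac{H^3}{\log H}.$$
*The following hold on $T$ as $H\to\infty$.*

*(a) Some deterministic set of at most $e^{(1+\eta)I_H}$ points contains $X_H(o)$ with probability $1-o(1)$.*

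*(b) Conditionally on being infinite, $T$ satisfies*
$$\sup_y\Pr(X_H(o)=y\mid T)\le e^{-(1-\eta)I_H}$$
*with probability $1-o(1)$.*

The proof is in the Appendix. Informally, nodes of prime degree $p$ first appear at depth about $p\log p/\log d$, so the embedding sees the primes up to order $H/\log H$. A walk can revisit such a node many times, and each prime contributes on the order of $H^2$ digits in base $p$. The number of these digits that are free depends on the eigenvalues of clusters of nodes with degree divisible by $p$. These clusters are the weighted trees of Definition 2.

## 4 From node embeddings to transport plans

We now transfer Theorem 1 to finite graphs. Let $G\sim G(n,d/n)$ and
$$H_*=\Big(\frac{c_*\log n\,\log\log n}{m\log d}\Big)^{1/3}.$$

**Theorem 2.** *Fix $0<\varepsilon<1$. The following hold with probability $1-o(1)$.*

*(a) If $H\le(1-\varepsilon)H_*$, all but $o(n)$ nodes have an embedding that is shared by at least $n^{\varepsilon/2}$ nodes.*

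*(b) If $H\ge(1+\varepsilon)H_*$, all but $o(n)$ nodes $v$ of the 2-core satisfy*
$$\|X_H(v)-X_H(u)\|_2\ge e^{-(\log n)^{2/3}}\quad\text{for every node }u\ne v.$$

Consider a uniformly relabelled copy of $G$. Above the threshold, every optimal plan sends all but $o(n)$ nodes of the 2-core to their own copies. The 2-core has linear size, and $o(\log n)$ bits per coordinate suffice to separate these nodes. Below the threshold, the two embedding matrices leave the relabelling uniform within each class of equal embeddings. Any rule that sees only these matrices then matches $o(n)$ nodes correctly in expectation.

Part (b) cannot hold for the whole giant component, since a positive fraction of its nodes are sibling leaves with equal attributes.

**Proof.** Distances between embeddings are nondecreasing in $H$. We may therefore take $H=(1\pm\varepsilon)H_*+O(1)$, which gives $I_H=((1\pm\varepsilon)^3+o(1))\log n$.

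(a) By Theorem 1(a), the local coupling, and Markov's inequality, all but $o(n)$ embeddings lie in a set of size $n^{1-\varepsilon}$. At most $n^{1-\varepsilon/2}$ of these belong to classes smaller than $n^{\varepsilon/2}$.

(b) Fix a node $v$ and couple its ball of radius $3H+1$ with $T$. If $v$ is in the 2-core, two of its branches reach the boundary of this ball. Except on an event of probability $o(1)$, these branches are then infinite in $T$, and the following hold:

- the bound of Theorem 1(b) applies at $v$;
- both branches have at least $d^h/H$ nodes at each depth $1\le h\le H$;
- the ball has $e^{O(H)}$ nodes, and degrees within distance $3H$ are $O(H/\log H)$ by Lemma 1(i).

Condition on such a graph. The embeddings of all nodes within distance $2H$ of $v$ lie in $W^{-1}\mathbb Z^{m(H+1)}$, where
$$W=\big(2\operatorname{lcm}(1,\dots,O(H/\log H))\big)^H=e^{O(H^2/\log H)}=e^{o((\log n)^{2/3})}.$$
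We bound the probability that $\|X_H(u)-X_H(v)\|_2<1/(2W)$ for a node $u\neq v$.

If $u$ is farther than $2H$ from $v$, the two embeddings are independent, and at most one lattice point is that close to $X_H(u)$. By Theorem 1(b), the probability is at most $n^{-1-\varepsilon}$.

Otherwise the two embeddings must be equal. Choose one of the two branches that does not contain $u$, and let $V_h$ be its nodes at depth $h$. These nodes are farther than $h$ from $u$. So $(P^ha)(v)-(P^ha)(u)$ involves every attribute in $V_h$ with a positive coefficient, and involves no attribute in $V_{h+1},\dots,V_H$. Expose all other attributes first, and then those of $V_1,\dots,V_H$ in order. The Littlewood–Offord inequality gives
$$\Pr(X_H(u)=X_H(v)\mid G)\le\prod_{h=1}^H O\big(\sqrt{H/d^h}\big)=d^{-H^2/4+O(H\log H)}.\tag{1}$$

There are at most $n$ nodes of the first kind and $e^{O(H)}$ of the second. Thus $v$ is an exception with probability $o(1)$, and Markov's inequality finishes the proof. ∎

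**Comparison with summation.** Now replace the update in Definition 1 by $a^{h+1}(v)=a^h(v)+\sum_{u\sim v}a^h(u)$.

**Theorem 3.** *For this scheme, the following hold with probability $1-o(1)$. If $H\le\sqrt{\log n/(m\log\log n)}$, all but $o(n)$ nodes have an embedding that is shared by at least $\sqrt n$ nodes. If $H\ge3\sqrt{\log n/\log d}$, all but $o(n)$ nodes of the 2-core have a unique embedding.*

**Proof.** Take the extreme value of $H$ in each case. By Lemma 1(i), all but $o(n)$ nodes see only degrees below $H$ within distance $H$. For these nodes, $a^h(v)$ is an integer vector of size $O(H^h)$. This leaves $\exp((\frac12+o(1))mH^2\log H)=n^{1/4+o(1)}$ possible embeddings, which proves the first claim.

The proof of (1) applies to sums and to every $u\neq v$. In the second case its bound is $n^{-9/4+o(1)}$, so a union bound over $u$ suffices. ∎

## 5 Conclusion

We found the sharp depth at which the continuous WL scheme separates the nodes of a sparse random graph. The division by the degree, which was introduced in [11] to keep features on a common scale, lowers this depth from $(\log n)^{1/2+o(1)}$ to $(\log n)^{1/3+o(1)}$. The result is asymptotic, and we make no claim about graphs of benchmark size. It also concerns the transport plan: we do not show that distance zero from an arbitrary graph forces isomorphism. That question, the use of degrees as attributes, and the effect of edge noise remain open in this sparse setting.

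## A Appendix

We prove part (a) of Theorem 1 with polynomials that are small on a union of $p$-adic discs, and part (b) with Vandermonde determinants of points in the same discs. Pairing these two devices is the classical idea of capacity theory [9]. The use of Hölder's inequality in Section A.5 follows Halász [5].

### A.1 Degrees in a typical tree

Fix a small $\delta>0$. Implicit constants may depend on $d,\nu,\delta$, and $H$ is always large enough. Put
$$\Delta=\frac{2H\log d}{\log H},\qquad \Lambda=\frac H{\sqrt{\log H}},\qquad L=\lceil\log^2H\rceil,\qquad K=\Big\lceil\frac{3\log d}\delta\Big\rceil.$$
Call a prime $p$ *large* if $\delta H/\log H\le p\le\Delta$. For such a prime, let
$$r=r_p=\Big\lfloor\frac{p\log p}{\log d}-\Lambda\Big\rfloor.$$
Then $Kr\ge2H$, $\Delta\le Kp$, and $p=o(\Lambda)$.

Let $T_H$ consist of the nodes of depth at most $H$, with their degrees taken in $T$. We assume that $o$ is not isolated, since an isolated root has only $O(1)$ possible embeddings.

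For a given $p$, a node is *heavy* if $p$ divides its degree, and *light* otherwise. A *cluster* is a connected component of heavy nodes in $T_H$. It is a weighted tree with weights $\omega(v)=\deg(v)/p$.

**Lemma 1.** *With probability $1-o(1)$:*

*(i) all degrees in $T_H$ are at most $\Delta$;*

*(ii) for every large $p$, each path from $o$ in $T_H$ has at most $K$ heavy nodes;*

*(iii) for every large $p$, each cluster has weight $k\le K$, and all its nodes have depth at least $kr$.*

**Proof.** Both $\Pr(\mathrm{Poisson}(d)=x)$ and $\Pr(\mathrm{Poisson}(d)\ge x)$ are $e^{-x\log x+O(x)}$. The expected number of nodes violating (i) is therefore at most $d^{-H+o(H)}$. For a fixed $p$, the expected number of paths violating (ii) is at most
$$d^HH^{K+2}e^{-(K+1)p\log p+O(p)}\le d^{-H+o(H)}.$$

For (iii), consider connected sets of heavy nodes with weight $k\le2K$. They have $O(1)$ possible shapes. The expected number with top node at depth $t$ is at most
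$$d^te^{-kp\log p+O(p)}\le d^{t-kr-\Lambda+O(p)}.$$
The sum over $t<kr$, over $k$, and over $p$ is $o(1)$. Under (i), a cluster of weight above $K$ would contain a connected set with weight in $(K,2K]$. Its top would have depth at least $Kr>H$, which is impossible. ∎

We also record the quantity that appears in both halves of the proof. For $t\ge r$, write
$$\psi_r(t)=r\psi(t/r)=2t-r+\sum_{\theta\ne0}(t-k(\theta)r)_+,$$
and define
$$E(r,H)=\operatorname{area}\{(t,h):r\le t\le h\le\min(H,\psi_r(t))\}.$$
This function is continuous for $r>0$, homogeneous of degree 2, and zero for $r\ge H$. Substituting $t=ru$ and $h=ry$ gives
$$\int_0^1E(r,1)\,dr=\int_1^\infty\!\!\int_u^{\psi(u)}\frac{dy\,du}{3y^3}=\frac{1-S}6=\frac1{3c_*}.$$
Uniformly over large primes, $r_p/H=p\log H/(H\log d)+o(1)$. By the prime number theorem,
$$m\sum_{p\text{ large}}E(r_p,H)\log p=\frac{mH^3\log d}{\log H}\Big(\int_{\delta/\log d}^1E(x,1)\,dx+o(1)\Big).\tag{2}$$
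The ratio of (2) to $I_H$ tends to 1 as $H\to\infty$ and then $\delta\to0$.

### A.2 A $p$-adic bound for the propagation

Fix a large prime $p$ and a tree satisfying Lemma 1. We work in $\mathbb C_p$, with $|p|=1/p$, and embed the algebraic numbers in it. A number is *integral* if its absolute value is at most 1. From now on $P$ is restricted to $T_H$, which does not change $P^h(o,\cdot)$ for $h\le H$. Put $Q=pP$.

The set $\Theta=\{\theta:k(\theta)\le K\}$ is finite. Each $B_C$ is similar to a real symmetric matrix, so it is diagonalisable. A fixed nonzero algebraic number is a unit at all but finitely many primes. We may therefore assume that:

- all nonzero elements of $\Theta$, and all differences of distinct elements, are units;
- the spectral projections of every $B_C$ of weight at most $K$ have integral entries.

Set $\gamma_0=1/2$, and $\gamma_\theta=1$ for $\theta\ne0$. Define the disjoint discs
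$$D_\theta=\{\zeta:|\zeta-\theta|\le p^{-\gamma_\theta}\},\qquad\theta\in\Theta,$$
and let $\|f\|_\theta=\sup_{D_\theta}|f|$. For an integer $s\ge r$, call $f\in\mathbb C_p[\zeta]$ *$s$-admissible* if
$$\|f\|_\theta\le p^{(k(\theta)r-s)_+}\quad\text{for all }\theta\in\Theta.$$
Let $\ell(w)$ be the least number of edges in a subtree of $T_H$ containing $o$, $w$, and a heavy node. If there is no heavy node, set $\ell(w)=\infty$. By Lemma 1, $\ell(w)\ge r$.

**Lemma 2.** *If $f$ is $s$-admissible, then for every $w\in T_H$,*
$$|(P^sf(Q))(o,w)|\le p^{4K+1+(s-\ell(w))_+}.$$

**Proof.** Partition $T_H$ into *blocks*: the clusters and the single light nodes. Write $Q=Q_0+Q_1$, where $Q_0$ contains the entries within blocks. Thus $Q_0$ equals $B_C$ on a cluster $C$ and zero on a light node. With $R_0=(\zeta-Q_0)^{-1}$, consider the expansion
$$(\zeta-Q)^{-1}=\sum_{j\ge0}R_0(Q_1R_0)^j.\tag{3}$$
Its $(o,w)$ entry is a sum over walks from $o$ to $w$ through the blocks. Each term is a rational function with poles in $\Theta$.

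Take $\zeta$ outside all the discs, and let $\rho=\min(1,\operatorname{dist}(\zeta,\Theta))$. If $\rho<1$, let $\gamma=\gamma_\theta$ for the nearest $\theta$; otherwise let $\gamma=1$. In both cases $\rho>p^{-\gamma}$. The factors of a term have the following bounds:

- a visit to a light node, with its outgoing step, contributes at most $1/(p|\zeta|)\le p^{-\gamma}$;
- a visit to a cluster, with its outgoing step, contributes at most $1/\rho$;
- the final visit contributes at most $1/\rho\le p$.

The root is light and no two clusters are adjacent, so each cluster visit can be paired with the light visit before it. A walk with $e$ steps between light nodes and $e'$ nonfinal cluster visits therefore contributes at most
$$p^{1-\gamma e}(p^{-\gamma}/\rho)^{e'}.\tag{4}$$
For other starting nodes, the bound changes by at most a factor $p$. Hence (3) converges, uniformly on each circle $|\zeta-\theta|=\rho$ with $p^{-\gamma_\theta}<\rho<1$. In particular, all eigenvalues of $Q$ lie in the discs.

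The entry that we want is the sum of all residues of
$$(\zeta/p)^sf(\zeta)\,(\zeta-Q)^{-1}(o,w).$$
We use the $p$-adic Cauchy estimate [7, Appendix]: if a rational function has no pole on a circle of radius $\rho\in p^{\mathbb Q}$, the sum of its residues inside has absolute value at most $\rho$ times its supremum on the circle. This allows us to take residues in (3) term by term. Letting $\rho\downarrow p^{-\gamma_\theta}$ in (4), the residue of one term at $\theta$ has absolute value at most
$$p^{1+\gamma_\theta(s-e)}\|f\|_\theta.\tag{5}$$

Suppose that the walk visits a cluster of weight $k$. The subtree spanned by $o$, $w$, and a node of that cluster is a union of two paths from $o$. It has at least $\max(\ell(w),kr)$ edges, and at most $4K$ of them touch heavy nodes. The walk crosses all the others, so
$$e\ge\max(\ell(w),kr)-4K.$$

A term has a pole at $\theta\ne0$ only if it visits a cluster with eigenvalue $\theta$, and then $k\ge k(\theta)$. In this case (5) is at most $p$ to the power
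$$4K+1+\max(s,k(\theta)r)-\max(\ell(w),k(\theta)r)\le4K+1+(s-\ell(w))_+.$$
At $\theta=0$, the same bound holds for walks that visit a cluster, because $\|f\|_0\le1$. A walk that visits no cluster contributes a multiple of $\zeta^{s-e-1}f(\zeta)$. Its residue vanishes unless $e\ge s$, and then (5) is at most $p$. The ultrametric inequality completes the proof. ∎

### A.3 Proof of Theorem 1(a)

Write $y_h=(P^ha)(o)$. We count the trajectories $(y_0,\dots,y_H)$ that arise from any tree satisfying Lemma 1, with any attributes in the support of $\nu$.

Let $p$ be large. If $h<r$, then $y_h\in\mathbb Z_p^m$. If $r\le h\le H$, let $\tau\ge r$ be the largest integer with $\psi_r(\tau)\le h$, and set
$$f(\zeta)=p^{-(\tau-r)}\,\zeta^{2(\tau-r)+h-\psi_r(\tau)}\prod_{\theta\ne0}(\zeta-\theta)^{(\tau-k(\theta)r)_+}.$$
Only elements of $\Theta$ occur, since $\tau\le H$. This polynomial has degree $h-r$, and it has rational coefficients by Galois invariance. It is $r$-admissible, because $\|f\|_0\le1$ and, for $\theta\neq0$,
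$$\|f\|_\theta=p^{\tau-r-(\tau-k(\theta)r)_+}\le p^{k(\theta)r-r}.$$

As a polynomial in $P$, the matrix $P^rf(Q)$ has degree $h$ and leading coefficient $p^{h-\tau}$. Apply Lemma 2, recalling that $\ell(w)\ge r$. It follows that $y_0,\dots,y_{h-1}$ determine $y_h$ modulo
$$p^{-(h-\tau)-4K-1}\mathbb Z_p^m,$$
by a rule that does not depend on the tree. Moreover,
$$\sum_{h=r}^H(h-\tau+4K+1)=E(r,H)+O(H).$$

Primes above $\Delta$ do not occur in denominators. Each prime below $\delta H/\log H$ contributes a factor of at most $\Delta^h$ to a common denominator for all values of $y_h$. Together, these small primes contribute at most $\exp((\delta+o(1))hH/\log H)$.

Finally, $y_h$ is bounded in $\mathbb R^m$, being an average of attributes. Choosing $y_0,y_1,\dots$ in turn, the logarithm of the number of trajectories is at most
$$m\sum_{p\text{ large}}\big(E(r_p,H)+O(H)\big)\log p+(m\delta+o(1))\frac{H^3}{\log H}.$$
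By (2), this is at most $(1+\eta)I_H$ when $\delta$ is small enough. ∎

### A.4 Subtrees with prescribed eigenvalues

For part (b), we need subtrees of $T$ whose eigenvalues are well spread within each disc. For each $\theta\in\Theta$, fix a weighted tree $C_\theta$ of weight $k(\theta)$ with eigenvalue $\theta$, and fix a node $c$ in it.

**Definition 3** (Gadget). Let $p$ be large, and take integers $p/4<\alpha\le p/2$ and $0\le\beta\le5H/p$. The gadget $\Gamma(\theta,\alpha,\beta)$ is built from $C_\theta$ as follows:

1. Attach to $c$ a path with $2L$ nodes, called the *stem*.
2. Attach to $c$ a further $\alpha-\beta$ paths with two nodes and $\beta$ paths with three nodes.
3. Attach leaves to each $v\in C_\theta$ until its degree is $\omega(v)p$.

The far end $b$ of the stem is the root of the gadget, and it is assigned degree 2. The matrix $Q_\Gamma$ has entries $p/\deg(u)$ at adjacent pairs $(u,v)$.

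For each $\theta$ there are at least $H$ pairs $(\alpha,\beta)$, and $O(\log H)$ of them share any given $\alpha$.

**Lemma 3.** *Let $\gamma=\gamma_\theta$. Each $Q_\Gamma$ has an eigenvalue $\lambda\in D_\theta$ with $|\lambda|=p^{\gamma-1}$ and an integral eigenvector $\varphi$ with $|\varphi(b)|=p^{-2\gamma L}$. If $\theta=0$, the same holds for $-\lambda$. For distinct pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, these eigenvalues are at distance at least $p^{-\gamma}$ if $\alpha\ne\alpha'$, and at least $p^{-3\gamma}$ otherwise.*

**Proof.** Let $U=\{\zeta\in D_\theta:|\zeta|=p^{\gamma-1}\}$. For $\zeta\in U$, put $z=p/\zeta$, so that $|z|=p^{-\gamma}$.

Solve the eigenvalue equations at all nodes except $c$, with $\varphi_\zeta(c)=1$. Along an attached path, let $g$ be the ratio of the value at a node to the value at its neighbour towards $c$. It equals $z$ at a leaf and $z/2$ at $b$. Each step towards $c$ replaces $g$ by $z/(2-zg)$. All these ratios lie in $z\mathbb Z_p[[z^2]]$ and have absolute value $|z|$, so $|\varphi_\zeta(b)|=p^{-2\gamma L}$. For paths with one, two, and three nodes, the ratios next to $c$ are
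$$g_1=z,\qquad g_2=\frac z2+\frac{z^3}4+\cdots,\qquad g_3=\frac z2+\frac{z^3}8+\cdots.$$
The remaining equation is $\Phi(\zeta)=0$, where
$$\Phi(\zeta)=\omega(c)\zeta-\sum_{u\sim c}\varphi_\zeta(u).$$
We show that $\Phi$ is well defined and 1-Lipschitz on $U$, and that it has a root there.

*Case $\theta=0$.* Here $C_0$ is a single node. We have $\Phi(\zeta)=\zeta-\mu z-z^3A(z^2)$, where $A$ is a power series over $\mathbb Z_p$ and $\mu=p-(\alpha+1)/2$ is a unit. The map $\zeta\mapsto z$ is an isometry of $U$, so $\Phi$ is 1-Lipschitz. With $\sigma=\zeta^2/p$, the equation becomes
$$\sigma=\mu+(p/\sigma)A(p/\sigma).$$
The right side is a contraction of $\mu+p\mathbb Z_p$. Its fixed point gives the two roots $\pm\sqrt{p\sigma}$.

*Case $\theta\neq0$.* By minimality of $C=C_\theta$, no component of $C-c$ has eigenvalue $\theta$. So $\theta$ is a simple eigenvalue of $B_C$, since otherwise some eigenvector would vanish at $c$. The light rows of $Q_\Gamma$ vanish modulo $p$. If there are $j$ such rows, then
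$$\det(\zeta-Q_\Gamma)\equiv\zeta^j\det(\zeta-B_C),\qquad\det(\zeta-Q_{\Gamma-c})\equiv\zeta^j\det(\zeta-B_{C-c})\pmod p,$$
where $Q_{\Gamma-c}$ is the principal submatrix without $c$. Since $p$ is large, Hensel's lemma gives a root of the first determinant in $D_\theta=U$, and the second determinant is a unit on $U$. By Cramer's rule, $\varphi_\zeta$ exists and is integral. By the Schur complement formula, $\Phi$ is $\omega(c)$ times the quotient of the two determinants, so it is 1-Lipschitz.

In both cases,
$$\Phi_{\alpha',\beta'}-\Phi_{\alpha,\beta}=(\alpha-\alpha')(g_2-g_1)+(\beta-\beta')(g_3-g_2).$$
This has absolute value $|z|$ if $\alpha\ne\alpha'$, and $|z|^3$ otherwise. For roots $\lambda$ and $\lambda'$ of the two functions, the claim follows from $|\lambda-\lambda'|\ge|\Phi_{\alpha,\beta}(\lambda')|$. ∎

A *layer* is a pair $(p,s)$ in which $p$ is large, $s\in[r,H]$ is a multiple of $L$, and the remainder of $s$ modulo $r$ is at least $3K\Lambda$. An eigenvalue $\theta$ is *available* in this layer if $k(\theta)r\le s$. In particular, 0 is always available.

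A *copy* of a gadget in layer $(p,s)$ is a subtree isomorphic to it that consists of a node $b$ at depth $s-3L+1$ and all its descendants. Let $x$ be the parent of $b$. The copy is *clean* if every node outside it, within distance $3L$ of the path from $o$ to $x$, has degree below $\delta H/\log H$.

**Lemma 4.** *Conditionally on $T$ being infinite, with probability $1-o(1)$, every layer contains at least $N=\lceil e^{\sqrt H}\rceil$ clean copies of every gadget with available $\theta$.*

**Proof.** Fix a layer and a gadget, and write $k=k(\theta)$ and $t=s-3L+1$. The probability $\pi$ that a Galton–Watson tree is isomorphic to the gadget is at least $e^{-kp\log p-O(p)}$. Since $s\ge kr+3K\Lambda$, we have $d^t\pi\ge d^\Lambda$.

By the Kesten–Stigum theorem, we may restrict to the event that $Z_t\ge d^t/H$ for all $t$. Given $Z_t$, the number of copies is binomial with parameters $Z_t$ and $\pi$. By Chebyshev's inequality, the probability that $Z_t\ge d^t/H$ but there are fewer than $d^t\pi/(2H)$ copies is $O(Hd^{-\Lambda})$.

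To count unclean copies in expectation, we multiply $d^t\pi$ by a probability in the tree with a marked path to $b$. In that tree, each ancestor of $b$ has Poisson$(d)$ further children, which start independent Galton–Watson trees. The expected number of unclean copies is therefore at most
$$d^t\pi\cdot O(Hd^{3L})\Pr\big(\mathrm{Poisson}(d)\ge\delta H/\log H-2\big)=d^t\pi e^{-\Omega(H)}.$$
By Markov's inequality, at least $d^t\pi/(4H)\ge N$ clean copies remain, except with probability $e^{-\Omega(\Lambda)}$. There are only polynomially many layers and gadgets. ∎

### A.5 Proof of Theorem 1(b)

Fix a tree satisfying Lemmas 1 and 4. Distinct copies are disjoint: descendant subtrees are nested or disjoint, and only the root of a gadget starts a stem with $2L$ nodes. A subtree also cannot be a gadget for two different large primes.

In each layer, form $N$ disjoint *kits*. Each kit is a union of clean copies that includes every gadget with available $\theta$. One copy may serve for several values of $\theta$.

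**Step 1: a statistic for each layer.** Fix a layer $(p,s)$. Let $M$ be the number of available nonzero $\theta$. Let $J$ be the largest integer with
$$\psi_r(s+J)-\psi_r(s)\le H-s,$$
so that $0\le J\le(H-s)/2$. Define
$$F=\prod_{\theta\text{ unavailable}}(\zeta-\theta)^{(s+J-k(\theta)r)_+},\qquad R=\frac{\zeta^2}p\prod_{\theta\ne0\text{ available}}(\zeta-\theta),$$
and
$$f_{ij}=F\zeta^iR^j\qquad(0\le i<M+2,\ 0\le j<J).$$
These are $q=(M+2)J$ polynomials with rational coefficients and degree below $H-s$. They are $s$-admissible. Indeed, on an available disc $|F|=1$ and $|R|\le1$, and on an unavailable disc
$$|f_{ij}|\le p^{J-(s+J-k(\theta)r)_+}\le p^{k(\theta)r-s}.$$

Put
$$\xi(w)=p^{4K+2}\big((P^sf_{ij}(Q))(o,w)\big)_{i,j}\in\mathbb Q^q,\qquad Y_{p,s}=\sum_w\xi(w)\otimes a(w)\ \bmod\ \mathbb Z_p^{qm}.$$
By the degree bound, $Y_{p,s}$ is a function of $X_H(o)$.

Cleanliness gives $\ell(w)\ge s-L$ for every node $w$ in a kit of this layer, and also for the parent $x$ of each of its copies. By Lemma 2,
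$$\xi(w)\in p^{-L}\mathbb Z_p^q\quad\text{for }w\text{ in a kit of }(p,s).\tag{6}$$

Now let $w$ belong to a kit of a different layer $(p',s')$ with $s'\ge s$. If $p'=p$, then $\ell(w)\ge s'-L\ge s$. If $p'\ne p$, its copy contains no node of degree divisible by $p$, and cleanliness gives $\ell(w)\ge s'\ge s$. Hence
$$\xi(w)\in\mathbb Z_p^q\quad\text{for }w\text{ in a kit of another layer with }s'\ge s.\tag{7}$$

**Step 2: each kit generates a large group.** Let $\mathcal A\subset(\mathbb Q_p/\mathbb Z_p)^q$ be generated by the vectors $\xi(w)$ of one kit. We claim that
$$\#\mathcal A\ge p^{(M+1)JL-O(H\log H)}.\tag{8}$$

Take a copy in the kit and an eigenpair $(\lambda,\varphi)$ from Lemma 3. Extend $\varphi$ by zero to $T_H$. Then
$$Q\varphi=\lambda\varphi+\kappa\mathbf 1_x,\qquad\kappa=\frac{p\,\varphi(b)}{\deg(x)},\qquad|\kappa|=p^{-1-2\gamma L}.$$
For $f=f_{ij}$, let $\tilde f(\zeta)=(f(\zeta)-f(\lambda))/(\zeta-\lambda)$, so that
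$$f(Q)\varphi=f(\lambda)\varphi+\kappa\tilde f(Q)\mathbf 1_x.$$
The polynomial $p\tilde f$ is $s$-admissible. On the disc containing $\lambda$, this follows by expanding $f$ around $\lambda$. On the other discs, it follows from $|\zeta-\lambda|=1$ and $|f(\lambda)|\le1$. Lemma 2 now gives
$$|p^{4K+2}\kappa\,(P^s\tilde f(Q))(o,x)|\le p^{L-1-2\gamma L}\le1.$$
Consequently, modulo integral vectors,
$$\sum_w\varphi(w)\xi(w)\equiv p^{4K+2}(P^s\varphi)(o)\,\big(f_{ij}(\lambda)\big)_{i,j}.\tag{9}$$

Since $\varphi(o)=0$, we have
$$(P^s\varphi)(o)=p^{-s}\kappa\sum_{h=s-3L}^{s-1}\lambda^{s-1-h}Q^h(o,x).$$
A walk from $o$ to $x$ of length below $s$ stays within distance $3L/2$ of the path between them, so it meets only light nodes. Thus $|Q^h(o,x)|\le p^{-h}$, with equality at $h=s-3L$. This first term strictly dominates, because $|\lambda|=p^{\gamma-1}>1/p$. We obtain
$$|(P^s\varphi)(o)|=p^{\gamma(L-1)}.\tag{10}$$

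Choose $J$ gadgets for each available $\theta$, and use both eigenvalues when $\theta=0$. This gives $q$ eigenvalues. The polynomials $\zeta^iR^j$ have degrees $0,\dots,q-1$ and leading coefficients $p^{-j}$, and $|F(\lambda)|=1$. The Vandermonde formula therefore yields
$$\big|\det\big(f_{ij}(\lambda)\big)\big|=p^{(M+2)\binom J2}\prod_{\{\lambda,\lambda'\}}|\lambda-\lambda'|.$$
Eigenvalues in different discs are at distance 1, and $|2\lambda|=p^{-1/2}$ when $\theta=0$. Only $O(\log H)$ gadgets share a value of $\alpha$. By Lemma 3, the product is at least
$$p^{-M\binom J2-\frac12\binom{2J}2-O(H\log H)}.$$
The determinant thus has absolute value at least $p^{-O(H\log H)}$.

The values of $\gamma$ over the $q$ eigenvalues sum to $(M+1)J$. By (10), the $q$ vectors on the right of (9) have a determinant of absolute value at least $p^{(M+1)JL-O(H\log H)}$.

These vectors are combinations, with integral coefficients in $\mathbb C_p$, of a basis of the lattice $\mathbb Z_p^q+\sum_w\mathbb Z_p\xi(w)$, where $w$ ranges over the kit. The determinant of that basis has absolute value $\#\mathcal A$. This proves (8).

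**Step 3: anticoncentration within a layer.** Let $\mathcal G=(p^{-L}\mathbb Z_p/\mathbb Z_p)^{qm}$. By (6), kit $i$ contributes a random element $U_i\in\mathcal G$ to $Y_{p,s}$. These elements are independent. Write $\mathcal A_i$ for the group of kit $i$.

Since $p$ is large, the differences of support points of $\nu$ span $\mathbb Z_p^m$. Suppose that a character $\chi$ of $\mathcal G$ is nontrivial on $\mathcal A_i^m$. Then, for some $w$ in the kit, $\chi(\xi(w)\otimes a(w))$ is a nonconstant random $p^L$-th root of unity. In the complex absolute value, this gives $|\mathbb E\chi(U_i)|\le1-\Omega(p^{-2L})$.

The other characters form a fraction $(\#\mathcal A_i)^{-m}$ of all characters. Fourier inversion and Hölder's inequality give
$$\sup_y\Pr\Big(\sum_iU_i=y\Big)\le\prod_{i=1}^N\Big(\frac1{\#\mathcal G}\sum_\chi|\mathbb E\chi(U_i)|^N\Big)^{1/N}\le\max_i(\#\mathcal A_i)^{-m}+e^{-\Omega(Np^{-2L})}.$$
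Here $Np^{-2L}=e^{\sqrt H-O(\log^3H)}$ exceeds every power of $H$, so the last term is negligible. By (8),
$$\sup_y\Pr\Big(\sum_iU_i=y\Big)\le p^{-m(M+1)JL+O(H\log H)}.\tag{11}$$

**Step 4: combining the layers.** Condition on all attributes outside the kits. Expose the layers in order of increasing $s$, breaking ties arbitrarily. By (7), $Y_{p,s}$ does not depend on the attributes of later layers. Given the earlier layers, it is a fixed shift of $\sum_iU_i$. The product of the bounds (11) over all layers therefore bounds $\sup_y\Pr(X_H(o)=y\mid T)$.

It remains to add the exponents for a fixed $p$ with $r\le H$. The error terms sum to $O((H/L)H\log H)=o(H^2)$.

In each layer, $M+1=\psi_r'(s)-1$. Also, $J$ is within 1 of the real number $\bar J(s)$ defined by $\psi_r(s+\bar J)-\psi_r(s)=H-s$. On $[r,H]$, the function $\bar J$ is $O(1)$-Lipschitz, and $\psi_r'$ is bounded with $O(1)$ jumps. The values of $s$ excluded by the remainder condition have total length $O(\Lambda)$. Hence
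$$\sum_s(M+1)JL=\int_r^H(\psi_r'(s)-1)\bar J(s)\,ds+O(H\Lambda).$$

The integral is the measure of
$$\{(s,t):r\le s\le t,\ \psi_r(t)-\psi_r(s)\le H-s\}$$
with respect to $(\psi_r'(s)-1)\,ds\,dt$. Substitute $v=\psi_r(s)-s$. For a fixed $t\in[r,H]$, the variable $v$ ranges from $(\psi_r(t)-H)_+$ to $\psi_r(t)-t$. This interval has length $\min(H,\psi_r(t))-t$, so the integral equals $E(r,H)$.

All error terms are uniform over large primes. We conclude that
$$-\log\sup_y\Pr(X_H(o)=y\mid T)\ge m\sum_{p\text{ large}}\big(E(r_p,H)-o(H^2)\big)\log p.$$
By (2), this is at least $(1-\eta)I_H$ when $\delta$ is small enough. ∎
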